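# Minimax testing of the relative risk in a proportional hazards model with covariate measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A failure time has conditional survival function $\exp\{-H(t)f(Z)\}$. The covariate $Z$ lies in a cube, has an unknown density bounded from below, and is seen only through $U=Z+\varepsilon$, where the law of $\varepsilon$ is known. From $n$ right-censored observations we test whether $f$ belongs to a given family of nonconstant Cox or polynomial relative risks. The alternatives are $s$-Hölder, bounded away from zero, and separated from the family in $\mathbb L_2$. For Gaussian errors we find three minimax separation rates. If censoring may depend on $Z$, the rate is the deconvolution rate $(\log\log n/\log n)^s$. If censoring is independent and $H$ is unspecified, it lies between $\exp(-C\sqrt{\log n})$ and $\exp(-c\sqrt{\log n})$, and is thus faster than any power of $1/\log n$. If in addition $H$ belongs to a parametric family satisfying a transversality condition, such as the Weibull family, the rate is $n^{-1/4}$ in every dimension, and the alternative needs no smoothness. For polynomial families the upper bounds hold for every error law. When $H$ is known and censoring is independent, we also construct a confidence ball for $f$ that remains valid when the parametric model is wrong.

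## 1. Introduction

Let $T$ be a survival time and $Z$ a time-independent covariate such that
$$\mathbb P(T>t\mid Z)=\exp\{-H(t)f(Z)\},\qquad 0\le t\le\tau .$$
The function $H$ is the cumulative baseline hazard and $f$ is the relative risk. The time $T$ is right censored, and $Z$ is replaced by $U=Z+\varepsilon$, where $\varepsilon$ has a known law. The law of $Z$ is unknown.

Martin-Magniette and Taupin [14] assume that $H$ and $f$ are parametric. They obtain $\sqrt n$-consistent estimators for the Cox and excess relative risk models, even with Gaussian errors. Their guarantees require the form of $f$ to be correct. That form is often the very point in dispute, as with the linearity of a dose–response curve in radiation protection, and measurement error tends to make a curved relation look linear (see [19]). We therefore ask how large a departure from the assumed form can escape detection.

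The natural guess is pessimistic. Gaussian noise erases oscillations of $f$ at frequency $\log n$, and an $s$-Hölder function can carry such oscillations with amplitude $(\log n)^{-s}$. We show that, under independent censoring, the failure times reveal much smaller oscillations.

### 1.1. Our results

Suppose that $Z$ has a density bounded from below on a cube, and that $f$ is bounded away from $0$ and $\infty$. The null hypothesis is a compact family of nonconstant Cox or polynomial relative risks, with a free scale factor. For Gaussian errors and $s$-Hölder alternatives, the minimax separation rate $\rho_n$ behaves as follows.

1. With an unspecified baseline and independent censoring, $\log(1/\rho_n)\asymp\sqrt{\log n}$. This is the main result. The test does not use $s$.
2. With independent censoring and a parametric baseline satisfying (B1)–(B2) below, $\rho_n\asymp n^{-1/4}$. The same rate holds against alternatives that are merely measurable.
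3. If censoring may depend on $Z$, then $\rho_n\asymp(\log\log n/\log n)^s$, even when the baseline is known.

The upper bounds do not require Gaussian errors. We do not identify the constant in the first statement.

Here is the mechanism. An unresolved oscillation of amplitude $\delta$ acts as a frailty of variance about $\delta^2$. Against a parametric baseline this frailty is visible once $\delta^2$ exceeds $n^{-1/2}$. Censoring that depends on $Z$ can cancel it exactly.

An unspecified baseline absorbs the frailty when its cumulants are proportional to the null relative risk. We prove that if this holds up to order $m$, the frailty exceeds half its maximum with probability $O(e^{-cm})$. For a Hölder function of amplitude $\delta$, this forces $m\lesssim\log(1/\delta)$. The data determine about $\log n/\log(1/\delta)$ cumulants, and equating the two orders gives $\log(1/\delta)\asymp\sqrt{\log n}$.

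Finally, suppose that $H$ is known and censoring is independent. We give a least squares criterion whose value, and not only its minimizer, estimates a weighted squared distance from $f$ to the model at the rate $n^{-1/2}$. This yields a confidence ball of radius $O(\operatorname{dist}(f)+n^{-1/4})$, with no smoothness condition on $f$.

### 1.2. Previous results and ideas

Corrections for covariate error in hazard regression go back to Prentice [18]; see [16, 9] for the Cox model and [14] for general parametric relative risks. We use the weight functions and Fourier corrections of [14, 4]. Our statistics are corrected versions of cumulative residual processes of the kind introduced by Lin, Wei and Ying [12].

With Gaussian errors, minimax rates over classes of finite smoothness are logarithmic for regression estimation [6] and for testing a density [3]. The same is true of signal detection in severely ill-posed problems [8]. Specification tests for errors-in-variables regression are studied in [7, 13, 17]. We know of no earlier minimax theory for testing a relative risk with a mismeasured covariate. Our third rate is of the classical type for compactly supported deconvolution (compare [15]), and is included for comparison.

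Several ingredients have precedents. Tests for neglected heterogeneity are studied by Chesher [5] and Lancaster [10]. The rate $n^{-1/4}$ without smoothness is familiar from Gaussian regression with known variance [11, 2]. Aalen and Hjort [1] describe frailties that preserve proportional hazards, and our lower bound imitates such a frailty by Gaussian quadrature, a device used for mixtures in [22]. That a generating function without zeros behaves like a Gaussian one is an old idea, related to Marcinkiewicz's theorem. The new step is Proposition 7.1, which obtains the absence of zeros by extrapolating conditional moments to negative values of the relative risk.

Section 2 states the assumptions. Sections 3 and 4 contain the tests and their rates, and Section 5 the confidence ball. Examples are in Section 6 and proofs in Sections 7 and 8.

## 2. Model, assumptions and notations

**Notation.** Let $\mathcal Z=[-1,1]^d$, let $G$ be the law of $Z$ on $\mathcal Z$, and let $\|\cdot\|_G$ be the norm of $\mathbb L_2(G)$. We write $\|\cdot\|_{C^s}$ for the Hölder norm on $\mathcal Z$, and $f_\varepsilon^*(u)=\mathbb E e^{iu^\top\varepsilon}$. For a polynomial $p$, $|p|_1$ is the sum of the absolute values of its coefficients. The positive constants $c,C$ may change from line to line. They depend neither on $n$ nor on the particular law within a model.

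With $T^c\le\tau$ the censoring time, we observe $n$ independent copies of $(X,D,U)$, where $X=T\wedge T^c$ and $D=1_{T\le T^c}$. We set $N(t)=1_{X\le t,D=1}$ and $Y(t)=1_{X\ge t}$.

**Model assumptions.** A constant $M$ is fixed.

- **(A1)** $H$ is continuous and nondecreasing, $H(0)=0$ and $H(\tau)=1$. The function $f$ is measurable and $1/M\le f\le M$.
- **(A2)** $\varepsilon$ is independent of $(Z,T,T^c)$. Given $Z$, the times $T$ and $T^c$ are independent, and $\mathbb P(T^c=\tau\mid Z)\ge1/M$.
- **(A3)** $G$ has a density $g\ge1/M$ on $\mathcal Z$.
- **(A4)** $T^c$ is independent of $(Z,T)$.

The condition $H(\tau)=1$ only places the scale of the hazard in $f$. Assumption (A4), which is not made in [14], is what we call independent censoring.

**The null hypothesis** is that $f=\lambda f_\beta$ for some $\lambda>0$ and some $\beta$ in a compact Euclidean set $\mathbb B$.

- **(R1)** The $f_\beta$ are positive on $\mathcal Z$. They extend holomorphically to a fixed complex neighbourhood of $\mathcal Z$, on which $(\beta,z)\mapsto f_\beta(z)$ is continuous.
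- **(R2)** No $f_\beta$ is constant.

We take $M\ge\pi^d$ large enough that $2/M\le f_\beta\le\log M-1$ and $\|f_\beta\|_{C^s}\le M/2$ for all $\beta$. The distance to the null hypothesis is
$$\operatorname{dist}(f)=\inf_{\lambda>0,\ \beta\in\mathbb B}\|f-\lambda f_\beta\|_G .$$

**Conditions on the error.** The upper bounds use corrected functions.

- **(C1)** There are a continuous weight $W>0$ on $\mathcal Z$, a constant $C_0\ge1$, and real functions $\Phi_{\beta,k,j}$, for $k\in\mathbb N^d$ and $j\in\mathbb N$, such that
$$\mathbb E\,\Phi_{\beta,k,j}(z+\varepsilon)=W(z)z^kf_\beta(z)^j,\qquad z\in\mathcal Z .$$
Both $|\Phi_{\beta,k,j}(u)|$ and the Lipschitz constant of $\beta\mapsto\Phi_{\beta,k,j}(u)$ are at most $B_{k,j}=\exp\{C_0(1+j^2+|k|\log(1+|k|))\}$.
- **(C2)** Condition (C1) holds with $j\log(1+j)$ in place of $j^2$.

Section 6 shows that (C2) holds for polynomial families with any error law. It also shows that (C1) holds for the Cox family whenever $|f^*_\varepsilon(u)|\ge ce^{-C|u|^2}$. The lower bounds use the following condition, which Gaussian and Cauchy errors satisfy.

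- **(N1)** $\varepsilon$ has a density $f_\varepsilon$ with $\int|\partial_1^lf_\varepsilon|\le C^{l+1}l!$ for all $l$.

**Parametric baselines.** Let $\Gamma\subset\mathbb R^p$ be compact.

- **(B1)** Each $H_\gamma$ is strictly increasing and satisfies (A1). The map $\gamma\mapsto H_\gamma\in C[0,\tau]$ is injective on $\Gamma$ and continuously differentiable near $\Gamma$, with derivative $\dot H_\gamma$.
- **(B2)** For $\gamma\in\Gamma$ and $a\in\mathbb R^p\setminus\{0\}$, the function $(a^\top\dot H_\gamma)\circ H_\gamma^{-1}$ on $[0,1]$ is not the restriction of an entire function.

A known baseline is the case $p=0$.

**Separation rates.** For $s>0$, let $\mathcal M_{\rm dep}(s)$ be the model defined by (A1)–(A3) and $\|f\|_{C^s}\le M$. For $s=0$ we drop the last condition. Adding (A4) gives $\mathcal M_{\rm ind}(s)$. Requiring also $H\in\{H_\gamma:\gamma\in\Gamma\}$ gives $\mathcal M_{\rm par}(s)$.

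Fix $\alpha\in(0,1)$. We define $\rho_n(\mathcal M)$ as the infimum of those $\rho>0$ for which some test $\varphi$ satisfies
$$\sup_{\mathcal M:\ \text{null}}\mathbb P(\varphi\text{ rejects})+\sup_{\mathcal M:\ \operatorname{dist}(f)\ge\rho}\mathbb P(\varphi\text{ accepts})\le\alpha .$$

## 3. Testing procedure

Omitting $\beta$ from the notation, put
$$\widehat{\mathcal N}_{k,j}(t)=\frac1n\sum_{i=1}^n\Phi_{\beta,k,j}(U_i)N_i(t),\qquad \widehat{\mathcal S}_{k,j}(t)=\frac1n\sum_{i=1}^n\Phi_{\beta,k,j}(U_i)Y_i(t).$$
Let $r_t(z)=\mathbb P(X\ge t\mid Z=z)$. By (A2) and (C1), the expectations of these processes are
$$\mathcal N_{k,j}(t)=\int_0^t\mathbb E[Z^k(Wf_\beta^jf\,r_u)(Z)]\,dH(u),\qquad \mathcal S_{k,j}(t)=\mathbb E[Z^k(Wf_\beta^j\,r_t)(Z)].\tag{3.1}$$
If $f=\lambda f_\beta$, then $d\mathcal N_{k,j}=\lambda\mathcal S_{k,j+1}\,dH$. This suggests two residual processes. The first eliminates $H$, and the second depends on $\theta=(\lambda,\beta,\gamma)$:
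$$\widehat\Omega_{k,j}(t)=\int_0^t\big(\widehat{\mathcal S}_{0,1}\,d\widehat{\mathcal N}_{k,j}-\widehat{\mathcal S}_{k,j+1}\,d\widehat{\mathcal N}_{0,0}\big),\qquad \widehat{\mathcal E}_j(t)=\widehat{\mathcal N}_{0,j}(t)-\lambda\int_0^t\widehat{\mathcal S}_{0,j+1}\,dH_\gamma .$$
The same expressions built from (3.1) are denoted by $\Omega_{k,j}$ and $\mathcal E_j$. Under the null hypothesis they vanish at the true parameter.

**Unspecified baseline.** Let $m_n=\lfloor\frac16\sqrt{\log n/C_0}\rfloor$. The test $\varphi_1$ rejects when
$$\min_{\beta\in\mathbb B}\ \max_{j\le2m_n}\ \sup_{t\le\tau}|\widehat\Omega_{0,j}(t)|>n^{-1/4}.$$
We write $\widehat\beta$ for a minimizer.

**Parametric baseline.** Let $\Theta=[M^{-2},M^2]\times\mathbb B\times\Gamma$ and $b_j=\exp\{2C_0(j+2)^2\}$. For a sufficiently large constant $C_\alpha$, the test $\varphi_2$ rejects when
$$\inf_{\theta\in\Theta}\ \sup_{j\ge0}\ \sup_{t\le\tau}b_j^{-1}|\widehat{\mathcal E}_j(t)|>C_\alpha n^{-1/2}.$$

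**Dependent censoring.** Let $\ell_n=\lfloor\log n/(9C_0\log\log n)\rfloor$. The test $\varphi_3$ rejects when
$$\min_{\beta\in\mathbb B}\ \max_{|k|\le\ell_n}|\widehat\Omega_{k,0}(\tau)|>n^{-1/4}.$$

## 4. Asymptotic properties

All bounds in this section hold for $n$ large enough.

### 4.1. Upper bounds

**Theorem 4.1.** *Assume (R1), (R2) and (C1).*

*1) Let $s>0$. With probability tending to one, uniformly over $\mathcal M_{\rm ind}(s)$, the test $\varphi_1$ accepts if the null hypothesis is true, and its acceptance implies*
$$\inf_{\lambda>0}\|f-\lambda f_{\widehat\beta}\|_\infty<\exp(-c\sqrt{\log n}).$$
*In particular $\rho_n(\mathcal M_{\rm ind}(s))\le\exp(-c\sqrt{\log n})$.*

*2) Under (C2), $\rho_n(\mathcal M_{\rm ind}(0))\le C(\log\log n/\log n)^{1/2}$.*

**Theorem 4.2.** *Under (R1), (R2), (C1), (B1) and (B2), the test $\varphi_2$ gives $\rho_n(\mathcal M_{\rm par}(s))\le Cn^{-1/4}$ for every $s\ge0$.*

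**Theorem 4.3.** *Under (R1) and (C1), the test $\varphi_3$ gives $\rho_n(\mathcal M_{\rm dep}(s))\le C(\log\log n/\log n)^s$ for every $s>0$.*

### 4.2. Lower bounds

**Theorem 4.4.** *Assume (R1).*

*1) Under (N1), $\rho_n(\mathcal M_{\rm ind}(s))\ge\exp(-C\sqrt{\log n})$ for $s>0$, and $\rho_n(\mathcal M_{\rm ind}(0))\ge c(\log\log n/\log n)^{1/2}$.*

*2) Under (N1) and (B1), $\rho_n(\mathcal M_{\rm par}(s))\ge cn^{-1/4}$ for $s\ge0$.*

*3) If $\varepsilon$ is a nondegenerate Gaussian vector, $\rho_n(\mathcal M_{\rm dep}(s))\ge c(\log\log n/\log n)^s$ for $s\ge0$.*

*All three bounds remain true when $G$ is known to be the product arcsine law. The last two remain true when $H$ is known.*

### 4.3. Rates for Gaussian errors

**Corollary 4.1.** *Let $\varepsilon$ be a nondegenerate Gaussian vector, and let $\{f_\beta\}$ be a Cox or polynomial family satisfying (R1) and (R2). Then $\rho_n$ has the order given in Table 1.*

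| Baseline | Censoring | $s>0$ | $s=0$ |
|---|---|---|---|
| parametric, (B1)–(B2) | independent | $n^{-1/4}$ | $n^{-1/4}$ |
| unspecified | independent | $\log(1/\rho_n)\asymp\sqrt{\log n}$ | $(\log\log n/\log n)^{1/2}$, for polynomial families |
| known or unspecified | may depend on $Z$ | $(\log\log n/\log n)^s$ | $1$ |

Table 1. Minimax separation rates.

## 5. Extension of the procedure: a confidence ball

The least squares criterion of [14] equals a squared distance minus a term that does not depend on the parameter. It locates the best fit but does not measure its quality. We now estimate a squared distance itself, when $H$ is known. Because of the normalization in (A1), this covers constant baseline hazards and baselines proportional to known reference rates.

Under (A4), let $\pi(t)=\mathbb P(T^c\ge t)$. With $\bar N$ and $\bar Y$ the sample means of $N$ and $Y$, we estimate $\pi(t)$ by $\bar Y(t)\exp(\int_0^td\bar N/\bar Y)$, truncated to $[1/M,1]$. Call this estimator $\widehat\pi(t)$. Let $\psi(x)=x^2(1-x)^2$ and
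$$\widehat Q(\lambda,\beta)=\int_0^\tau\Big\{\psi''(H)\widehat{\mathcal S}_{0,0}-2\lambda\psi'(H)\widehat{\mathcal S}_{0,1}+\lambda^2\psi(H)\widehat{\mathcal S}_{0,2}\Big\}\frac{dH}{\widehat\pi}.$$
Let $(\tilde\lambda,\tilde\beta)$ minimize $\widehat Q$ over $[M^{-2},M^2]\times\mathbb B$, and set
$$\widehat r^{\,2}=\frac{30e^M}{\min W}\big\{\widehat Q(\tilde\lambda,\tilde\beta)+C_\alpha n^{-1/2}\big\}_+ .$$

### 5.1. Properties of the ball

**Theorem 5.1.** *Assume (A1), (A2), (A4), (R1) and (C1), with $H$ known. If $C_\alpha$ is large enough, then for every $n$ and every law $G$ on $\mathcal Z$, with probability at least $1-\alpha$,*
$$\|f-\tilde\lambda f_{\tilde\beta}\|_G\le\widehat r\le C\{\operatorname{dist}(f)+n^{-1/4}\}.$$

### 5.2. Comments

Theorem 5.1 needs no smoothness of $f$ and no density for $Z$. It also allows the null hypothesis of no effect.

The three tests keep their level without (A4), because their residuals vanish under (A2) alone. Independent censoring is used only for the power of $\varphi_1$ and $\varphi_2$. Proportionality of the hazards is assumed throughout, under the alternative as well as under the null hypothesis.

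## 6. Examples

We use the Fourier correction of [14]. If a real function is written as $F(z)=\int e^{iu^\top z}\check F(u)\,du$, then
$$\Phi(y)=\operatorname{Re}\int e^{iu^\top y}\frac{\check F(u)}{f_\varepsilon^*(u)}\,du$$
satisfies $\mathbb E\Phi(z+\varepsilon)=F(z)$ and $|\Phi|\le\int|\check F/f^*_\varepsilon|$.

**Example 1. Excess relative risk and polynomial models.** Let $f_\beta$ be a polynomial of fixed degree whose free coefficients form $\beta$, for instance $1+\beta^\top z$. Then (C2) holds for every error law.

Indeed, $|f_\varepsilon^*|\ge1/2$ on some cube $[-\eta,\eta]^d$ with $\eta\le1/d$. Let $\chi$ be the density proportional to $\prod_l\exp\{-1/(\eta^2-u_l^2)\}$ on this cube. It satisfies $\int|\partial^k\chi|\le C^{|k|+1}(k!)^2$. The weight $W(z)=\int e^{iu^\top z}\chi(u)\,du$ is at least $\cos1$ on $\mathcal Z$, and $F=z^kW$ corresponds to $\check F=(i\partial)^k\chi$. The polynomial $z^kf_\beta^j$ and its derivatives in $\beta$ have degree at most $|k|+Cj$ and coefficient sums at most $C^{j+1}$. This gives (C2).

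**Example 2. Cox and polynomial-exponential models.** Let $f_\beta(z)=P(z)e^{b^\top z}$, where $\beta$ collects $b$ and the free coefficients of a polynomial $P$ of fixed degree. If $|f_\varepsilon^*(u)|\ge ce^{-C|u|^2}$, then (C1) holds with $W(z)=e^{-\eta|z|^2}$ and $\eta$ small.

To see this, let $F=Wz^kf_\beta^j$ and $l=|k|+j\deg P$. Then
$$|F(x-iy)|\le C^j(1+|x|+|y|)^le^{Cj|x|-\eta|x|^2+\eta|y|^2}\le e^{C(1+j^2+l\log(1+l))}e^{-\eta|x|^2/4+3\eta|y|^2/2}.$$
Shifting the Fourier integral to $y=u/(3\eta)$ gives $|\check F(u)|\le e^{C(1+j^2+l\log(1+l))}e^{-|u|^2/(6\eta)}$. The derivatives in $\beta$ satisfy the same bound. For the Cox model, (R2) means that $0\notin\mathbb B$.

**Example 3. Standard baselines.** Conditions (B1) and (B2) hold in the following cases, where $x=H_\gamma(t)$.

- For the Weibull family $H_\gamma(t)=(t/\tau)^\gamma$ with $\gamma>0$, we have $\dot H_\gamma=\gamma^{-1}x\log x$.
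- For positive piecewise constant hazards with known knots, $a^\top\dot H_\gamma$ is a nonzero piecewise linear function of $x$ that vanishes at $0$ and $1$.
- For the Gompertz family $H_\gamma(t)=(e^{\gamma t}-1)/w$, with $w=e^{\gamma\tau}-1$ and $0\notin\Gamma$, $\dot H_\gamma$ is a linear function of $x$ plus a nonzero multiple of $(1+wx)\log(1+wx)$.

**Example 4. Linear hazards.** Condition (B2) cannot be dropped. Let $H_\gamma=(x-\gamma x^2)/(1-\gamma)$, now with $x=t/\tau$ and $\gamma\in[0,1/4]$. Then (B2) fails at $\gamma=0$. The proof of part 1 of Theorem 4.4 uses only baselines of this family. Its lower bounds therefore hold for this one-parameter family, just as for an unspecified baseline.

**Example 5. No effect.** Condition (R2) cannot be dropped from Theorem 4.1. If some $f_\beta$ is constant and (N1) holds, then $\rho_n(\mathcal M_{\rm ind}(s))\ge c(\log n)^{-2\lceil s\rceil}$. This is proved in Section 7.6.

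## 7. Proofs

### 7.1. Stochastic terms

The classes $\{\Phi_{\beta,k,j}(U)N(t)\}$ and $\{\Phi_{\beta,k,j}(U)Y(t)\}$, indexed by $(\beta,t)$, are products of a bounded Lipschitz parametric class and a VC class of indicators. After division by $B_{k,j}$, their uniform covering numbers are polynomial, uniformly in $(k,j)$. The maximal inequality under a uniform entropy bound [21, Theorem 2.14.1] gives
$$\mathbb E\sup_{\beta,t}\big(|\widehat{\mathcal N}_{k,j}-\mathcal N_{k,j}|+|\widehat{\mathcal S}_{k,j}-\mathcal S_{k,j}|\big)\le CB_{k,j}n^{-1/2}.\tag{7.1}$$

The total variation of $\widehat{\mathcal N}_{k,j}$ is at most $B_{k,j}$. If $A$ has bounded variation and $A(0)=0$, Fubini's theorem gives $|\int_0^t\mathcal S_{k,j}\,dA|\le B_{k,j}\sup|A|$. Hence
$$\mathbb E\sup_{\beta,t}|\widehat\Omega_{k,j}-\Omega_{k,j}|\le CB_{k,j+1}n^{-1/2}.$$
The sum of the $B_{k,j+1}$ over the indices used by $\varphi_1$ or $\varphi_3$ is at most $n^{1/9+o(1)}$. So, with probability tending to one uniformly, all these deviations are at most $n^{-1/4}$. Call this event $\mathcal A_n$. On $\mathcal A_n$ both tests accept a true null hypothesis. Also on $\mathcal A_n$, acceptance implies that the corresponding $\Omega_{k,j}$ are bounded by $2n^{-1/4}$ at the minimizing $\beta$.

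Under (A4), the function $1/\pi$ is monotone with values in $[1,M]$. For $A$ continuous of bounded variation with $A(0)=0$, the second mean value theorem gives
$$\Big|\int_0^t\pi^{-l}\,dA\Big|\le2M^l\sup|A|,\qquad l=1,2.\tag{7.2}$$

### 7.2. A rigidity property

Let $V$ and $V_0$ be random variables with values in $[1/M,M]$. Suppose that, for some $L\ge1$,
$$|p|_1\le L^{j+1}\|p(V_0)\|_2\quad\text{for all }j\text{ and all real polynomials }p\text{ of degree at most }j.\tag{7.3}$$
Put $\lambda=\mathbb EV/\mathbb EV_0$ and $\Delta=V-\lambda V_0$, so that $|\Delta|\le M^3$. Define
$$\omega_j(x)=\mathbb E[V_0e^{-xV}]\,\mathbb E[V_0^jVe^{-xV}]-\mathbb E[V_0^{j+1}e^{-xV}]\,\mathbb E[Ve^{-xV}].$$

**Proposition 7.1.** *There are $\vartheta\in(0,1)$ and $c_1,C_1>0$, depending only on $M$ and $L$, with the following property. Let $m\ge1$, $\epsilon\in[0,1]$ and $\delta\in(0,M^3]$ satisfy $\|\Delta\|_\infty\le\delta$ and*
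$$\max_{j\le2m}\ \sup_{0\le x\le1}\Big|\int_0^x\omega_j\Big|\le\epsilon,\qquad \epsilon^\vartheta\le\Big(\frac{\delta}{C_1m}\Big)^m.\tag{7.4}$$
*Then $\mathbb P(|\Delta|\ge\delta/2)\le6e^{-c_1m}$ and $\mathbb E\Delta^2\le C_1\delta^2/m$.*

**Proof.** *Step 1: continuation to complex $x$.* The primitive of $\omega_j$ that vanishes at $0$ is entire. It is bounded by $C^{j+1}$ on $|x|\le4$ and by $\epsilon$ on $[0,1]$. In the disc $|x|<4$ slit along $[0,1]$, the harmonic measure of the slit is at least an absolute constant $\vartheta>0$ on $|x|\le2$. The two-constants theorem and Cauchy's inequality give $|\omega_j|\le C^{j+1}\epsilon^\vartheta$ on $|x|\le1$, for $j\le2m$.

Choose $r_0\le1$, depending only on $M$, such that $|\mathbb E[V_0e^{-xV}]|\ge1/(2M)$ for $|x|\le r_0$. On this disc define
$$h(x)=\int_0^x\frac{\mathbb E[Ve^{-yV}]}{\mathbb E[V_0e^{-yV}]}\,dy,\qquad\kappa(x)=\lambda x-h(x),$$
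$$e_j(x)=\mathbb E[V_0^j(V-h'(x)V_0)e^{-xV}]=\frac{\omega_j(x)}{\mathbb E[V_0e^{-xV}]}.$$
Then $|h(x)|+|\kappa(x)|\le C|x|$ and $\kappa'(0)=0$. Moreover $|e_j|\le C^{j+1}$ for all $j$, and $|e_j|\le C^{j+1}\epsilon^\vartheta$ for $j\le2m$.

*Step 2: the mixed moments of $\Delta$ and $V_0$.* Differentiate
$$y\mapsto\mathbb E\big[V_0^j\exp\{-yV+(h(y)+\kappa(x))V_0\}\big]$$
and integrate along the segment from $0$ to $x$. This gives
$$\mathbb E\big[V_0^j(e^{-x\Delta}-e^{\kappa(x)V_0})\big]=-\sum_{l\ge0}\int_0^x\frac{(h(y)+\kappa(x))^l}{l!}\,e_{j+l}(y)\,dy .$$
Let $j\le m$. The terms with $l\ge m$ add up to a holomorphic function that is $O(x^{m+1})$ at $0$. The sum of the other terms is bounded by $C^m\epsilon^\vartheta$ on the disc. By Cauchy's inequality, the Taylor coefficients of the left side up to order $m$ are at most $C^m\epsilon^\vartheta$ in modulus.

Write $e^{v\kappa(x)}=\sum_ip_i(v)x^i$. Each $p_i$ is a real polynomial of degree at most $i$, with $p_0=1$ and $p_1=0$. If $C_1$ is large enough, (7.4) and $\delta\le M^3$ give
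$$\Big|\mathbb E\Big[V_0^j\Big(\frac{(-\Delta)^i}{i!}-p_i(V_0)\Big)\Big]\Big|\le L^{-m-1}2^{-m}\Big(\frac\delta m\Big)^i,\qquad i,j\le m.\tag{7.5}$$

*Step 3: extrapolation to negative $v$.* Multiply the expectation in (7.5) by the $j$th coefficient of $p_i$ and sum over $j$. By (7.3) and the inequality $i!\le m^i$,
$$\|p_i(V_0)\|_2^2\le\Big(\|p_i(V_0)\|_2+L^{-m-1}|p_i|_1\Big)\frac{\delta^i}{i!}\le2\|p_i(V_0)\|_2\frac{\delta^i}{i!}.$$
Using (7.3) again, with $L_1=2ML^2$ we obtain
$$|p_i(v)|\le\frac{(L_1\delta)^i}{i!},\qquad -M\le v\le M,\quad i\le m.\tag{7.6}$$

*Step 4: absence of zeros.* Let $P_v(x)=\sum_{i\le m}p_i(v)x^i$ and $R=m/(4eL_1\delta)$. Since $e^{v\kappa}e^{-v\kappa}=1$, the polynomial $P_vP_{-v}-1$ has no term of degree at most $m$. For $|x|\le R$ and $|v|\le M$, (7.6) then gives
$$|P_v(x)P_{-v}(x)-1|\le\sum_{i>m}\frac{(2L_1\delta R)^i}{i!}\le\sum_{i>m}2^{-i}<1.$$
Thus $P_v$ has no zero in this disc.

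The function $\log P_v$ vanishes at $0$ together with its derivative, and by (7.6) its real part is at most $L_1\delta R$. Carathéodory's inequality bounds its $i$th Taylor coefficient by $2L_1\delta R^{1-i}$. Therefore
$$|P_v(x)|\le\exp(16eL_1^2\delta^2|x|^2/m),\qquad|x|\le R/2.$$

*Step 5: conclusion.* For real $|x|\le R/2$, (7.5) with $j=0$ gives
$$|\mathbb Ee^{-x\Delta}-\mathbb EP_{V_0}(x)|\le(m+1)2^{-m}+\sum_{i>m}\frac{(\delta R)^i}{i!}\le2 .$$
Hence $\mathbb Ee^{x\Delta}\le3\exp(16eL_1^2\delta^2x^2/m)$ for these $x$. Take $x=\pm am/\delta$ with $a=1/(64eL_1^2)$. Markov's inequality yields $\mathbb P(|\Delta|\ge\delta/2)\le6e^{-am/4}$.

If $m\ge(8eL_1)^2$, take $x=\pm\sqrt m/\delta$ and use $y^2\le e^y+e^{-y}$ to get $\mathbb E\Delta^2\le C\delta^2/m$. For smaller $m$ this bound is trivial. Enlarging $C_1$ ends the proof. ∎

Taking $\epsilon=0$ and $\delta=\|\Delta\|_\infty$, and letting $m\to\infty$, shows that under (7.3)
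$$\omega_j\equiv0\text{ for all }j\quad\Longrightarrow\quad V=\lambda V_0\text{ almost surely}.\tag{7.7}$$

### 7.3. Proof of Theorem 4.1

Let $\tilde G$ be the probability measure proportional to $W\,dG$. For a given $\beta$, take $V=f(Z)$ and $V_0=f_\beta(Z)$ with $Z\sim\tilde G$. Lemma 8.1 gives (7.3), with $L$ uniform over $\beta$ and over the model. Under (A4) we have $r_t=\pi(t)e^{-H(t)f}$, so (3.1) gives
$$\Omega_{0,j}(t)=\Big(\int W\,dG\Big)^2\int_0^t\pi(u)^2\,\omega_j(H(u))\,dH(u).$$

Suppose that $\mathcal A_n$ occurs and $\varphi_1$ accepts, and take $\beta=\widehat\beta$. The continuous function $H$ maps $[0,\tau]$ onto $[0,1]$. By (7.2), the first condition in (7.4) therefore holds with $m=m_n$ and $\epsilon=Cn^{-1/4}$.

*Part 1.* Let $\delta=\|f-\lambda f_\beta\|_\infty$, with $\lambda$ as in Section 7.2. We may assume $\delta>0$. If the second condition in (7.4) fails, then
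$$\delta<C_1m_n\epsilon^{\vartheta/m_n}\le\exp(-c\sqrt{\log n}).$$
If it holds, Proposition 7.1 applies. The function $f-\lambda f_\beta$ is Hölder of order $s'=\min(s,1)$, with a uniformly bounded constant. Its modulus is thus at least $\delta/2$ within distance $c\delta^{1/s'}$ of a point where it equals $\delta$. By (A3),
$$c\,\delta^{d/s'}\le\tilde G(|f-\lambda f_\beta|\ge\delta/2)\le6e^{-c_1m_n}.$$
Again $\delta<\exp(-c\sqrt{\log n})$.

*Part 2.* Use $\varphi_1$ with $m_n=\lfloor a\log n/\log\log n\rfloor$, where $0<a<\min\{\vartheta/4,\,1/(18C_0)\}$. Under (C2) the bounds of Section 7.1 are unchanged. The second condition in (7.4) holds with $\delta=M^3$, since its right side is $n^{-a+o(1)}$. On $\mathcal A_n$, acceptance therefore implies $\operatorname{dist}(f)^2\le C/m_n$. ∎

### 7.4. Proof of Theorem 4.2

By (7.1) and the choice of $b_j$, we have $\mathbb E\sup_{\theta,j,t}b_j^{-1}|\widehat{\mathcal E}_j-\mathcal E_j|\le Cn^{-1/2}$. By Markov's inequality, it suffices to prove that, uniformly over $\mathcal M_{\rm par}(0)$ and $\theta\in\Theta$,
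$$\|f-\lambda f_\beta\|_G^2\le C\epsilon,\qquad\text{where }\epsilon=\sup_{j,t}b_j^{-1}|\mathcal E_j(t)|.\tag{7.8}$$

Let $H_{\gamma^0}$ be the true baseline. With $Z\sim\tilde G$, put $V=f(Z)$, $V_0=\lambda f_\beta(Z)$ and $\Delta=V-V_0$. Let
$$h=H_\gamma\circ H_{\gamma^0}^{-1},\qquad F_j(x)=\mathbb E[V_0^je^{-xV}],$$
$$J_j(x)=\int_0^x\mathbb E[V_0^jVe^{-yV}]\,dy-\int_0^xF_{j+1}\,dh .$$
By (3.1) and (7.2), $\sup_{[0,1]}|J_j|\le C_j\epsilon$ for each $j$.

If (7.8) is false, there is a sequence of laws and parameters along which $\mathbb E\Delta^2>0$ and $\epsilon/\mathbb E\Delta^2\to0$. We omit the index of this sequence. Passing to a subsequence, we may assume that $\gamma$, $\gamma^0$ and the law of $(V_0,V)$ converge. Then $h$ converges uniformly, and each $F_j$ converges with all its derivatives.

*The limit.* In the limit all the $J_j$ vanish. The case $j=0$ gives $h'=\mathbb E[Ve^{-xV}]/F_1$, and the other cases then give $\omega_j\equiv0$. Inequality (7.3) holds uniformly along the sequence and passes to the limit. By (7.7), applied with $M^3$ in place of $M$, the limit $V$ is a constant multiple of $V_0$, and $h'$ equals that constant. Since $h(1)=1$, the constant is $1$. Hence $\mathbb E\Delta^2\to0$, and by (B1), $\gamma$ and $\gamma^0$ have the same limit $\gamma^*$.

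*The first-order terms.* Put $\nu=\mathbb E\Delta^2+|\gamma-\gamma^0|$ and $w(x)=h(x)-x$. Along a further subsequence, $(\gamma-\gamma^0)/\nu$ tends to some $a$, and
$$w/\nu\longrightarrow w_*=(a^\top\dot H_{\gamma^*})\circ H_{\gamma^*}^{-1}\quad\text{uniformly}.$$
We may also assume that the measures $\nu^{-1}\mathbb E[\Delta^2;(V_0,V)\in\cdot\,]$ converge weakly. Their limit $\Pi$ has compact support and mass $1-|a|$.

Let $d_j(x)=\mathbb E[V_0^j\Delta e^{-xV}]$. In the sense of distributions on $(0,1)$,
$$J_j'=d_j-F_{j+1}w',\qquad d_j'+d_{j+1}=-\mathbb E[V_0^j\Delta^2e^{-xV}].$$
Consequently
$$J_j''+J_{j+1}'=-\mathbb E[V_0^j\Delta^2e^{-xV}]-F_{j+1}w''-(F_{j+1}'+F_{j+2})w'.$$
Divide by $\nu$ and pass to the limit. The left side tends to zero. So does $F'_{j+1}+F_{j+2}$, with all its derivatives, because $V=V_0$ in the limit. With the expectation taken under the limit law, we get
$$-w_*''(x)\,\mathbb E[V_0^{j+1}e^{-xV_0}]=\int v_0^je^{-xv}\,d\Pi(v_0,v),\qquad j\ge0.$$
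In particular $w_*''$ is continuous. Multiply by $x^j/j!$ and sum over $j$:
$$-w_*''(x)\,\mathbb EV_0=\int e^{-x(v-v_0)}\,d\Pi(v_0,v).$$
The right side is entire, so (B2) forces $a=0$. Then $w_*=0$, and the last identity gives $\Pi=0$. This contradicts the fact that $\Pi$ has mass $1-|a|=1$. ∎

### 7.5. Proof of Theorem 4.3

Suppose that $\mathcal A_n$ occurs and $\varphi_3$ accepts, with minimizer $\beta$. Let $\phi=f/f_\beta$, and let $\operatorname{Cov}_u$ be the covariance under the probability measure proportional to $Wf_\beta r_u\,dG$. By (3.1),
$$\Omega_{k,0}(\tau)=\int_0^\tau\mathcal S_{0,1}(u)^2\operatorname{Cov}_u(Z^k,\phi(Z))\,dH(u).$$
Since $r_u\ge e^{-M}/M$, we have $c\le\mathcal S_{0,1}\le C$ and $\operatorname{Var}_u\phi\ge c\operatorname{dist}(f)^2$.

By Jackson's theorem there is a polynomial $p$ of degree at most $\ell_n$ with $\|\phi-p\|_\infty\le C\ell_n^{-s}$. Being bounded on $\mathcal Z$, it satisfies $|p|_1\le C^{\ell_n}=n^{o(1)}$. Moreover
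$$\operatorname{Cov}_u(p,\phi)\ge\tfrac12\operatorname{Var}_u\phi-\tfrac12\|\phi-p\|_\infty^2 .$$
Combining the $\Omega_{k,0}(\tau)$ with the coefficients of $p$ gives $\operatorname{dist}(f)^2\le C\ell_n^{-2s}+n^{-1/4+o(1)}$. ∎

### 7.6. Proof of Theorem 4.4

The two error probabilities of a test between two laws add up to at least one minus their total variation distance. It is therefore enough to construct one null law and one alternative in each case.

Let $\mu$ be the arcsine law on $[-1,1]$ and $G=\mu^{\otimes d}$, whose density is at least $\pi^{-d}$. Fix a member $f_0$ of $\{f_\beta\}$, put $r=\lceil s\rceil$, and let $\mathsf T_K(y)=\cos(K\arccos y)$.

**Common construction for parts 1 and 2.** Take $T^c=\tau$. Let $q$ be a smooth function on $[-1,1]$ with $\int q\,d\mu=0$, $\int q^2d\mu=1$ and $\|q\|_\infty^2\le\log n$. For $\delta\ge1/n$ such that $\delta\|q\|_\infty\le M^{-3/2}$, set
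$$f_1(z)=f_0(z)+\delta\sqrt{f_0(z)}\;q(\mathsf T_K(z_1)).$$
Then $1/M\le f_1\le M$, and Markov's polynomial inequality gives
$$\|f_1-f_0\|_{C^r}\le C\delta\|q\|_{C^r}K^{2r}.\tag{7.9}$$

Let $P_1$ be the law of one observation under $f_1$. Let $\bar P$ be the law obtained when $\mathsf T_K(Z_1)$ is replaced by a variable $\zeta\sim\mu$ independent of $Z$.

On the time scale $x=H(t)$, an individual with relative risk $v$ fails with density $ve^{-xv}$ on $[0,1]$, and survives with probability $e^{-v}$. These expressions are entire in $v$. By (N1), $z_1\mapsto f_\varepsilon(\cdot-z)$ is a bounded holomorphic $\mathbb L_1$-valued function on a strip. Together with (R1), this allows us to apply Lemma 8.2 to the conditional density of the observation, for fixed $z_2,\dots,z_d$. For $K=\lceil C\log n\rceil$ with $C$ large, we obtain
$$\|P_1-\bar P\|_{TV}\le n^{-2}.\tag{7.10}$$

The same lemma gives, uniformly in $\beta$ and in $\lambda\le M^2$,
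$$\int(f_1-\lambda f_\beta)\,q(\mathsf T_K)\,dG=\delta\int\sqrt{f_0}\,dG+O(n^{-2}\log n).$$
Larger values of $\lambda$ do not decrease the distance, since $f_1/f_\beta\le M^2$. By the Cauchy–Schwarz inequality,
$$\operatorname{dist}(f_1)\ge c\delta.\tag{7.11}$$

**Part 2.** Take $q(y)=\sqrt2\,y$ and $\delta=an^{-1/4}$, and use one fixed baseline for both hypotheses. By (7.9), $f_1$ lies in the model for large $n$. Let $P_0$ correspond to $f_0$. Given $Z$, the likelihood ratio of $(X,D)$ under $\bar P$ and $P_0$ is
$$\int\Big(1+\frac{\delta q}{\sqrt{f_0(Z)}}\Big)^De^{-H(X)\delta\sqrt{f_0(Z)}\,q}\,d\mu=1+O(\delta^2),$$
uniformly, because $q$ is centred. Hence $\chi^2(\bar P,P_0)\le C\delta^4$ and $\chi^2(\bar P^n,P_0^n)\le e^{Ca^4}-1$. Choose $a$ small and use (7.10) and (7.11).

**Part 1.** Take the function $q$ of Lemma 8.3, which matches the Gaussian moments of order less than $m$. Write $x=t/\tau$. The alternative has baseline $x$ and relative risk $f_1$. The null law $P_0$ has baseline $(x-\delta^2x^2/2)/(1-\delta^2/2)$ and relative risk $(1-\delta^2/2)f_0$.

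With $\xi$ standard Gaussian, the survival functions given $Z=z$ under $\bar P$ and $P_0$ are
$$e^{-xf_0}\,\mathbb Ee^{-x\delta\sqrt{f_0}\,q(\zeta)}\qquad\text{and}\qquad e^{-xf_0}\,\mathbb Ee^{-x\delta\sqrt{f_0}\,\xi}.$$
Expand the two expectations in powers of $x$. The terms of order $i<m$ cancel. For $i\ge m$, both $i$th moments are at most $(2\sqrt i)^i$ in modulus. The difference of the survival functions, and its derivative in $x$, are thus bounded on $[0,1]$ by
$$C\sum_{i\ge m}\frac{i\,(2\delta\sqrt{Mi})^i}{i!}\le\Big(\frac{C\delta}{\sqrt m}\Big)^m .$$
Hence $\|\bar P-P_0\|_{TV}\le(C\delta/\sqrt m)^m$.

For $s>0$, take $m=\lceil\sqrt{\log n}\rceil$ and $\delta=e^{-Am}$. If $A\ge2$ is large enough, the right side of (7.9) tends to zero, by Lemma 8.3. For $s=0$, take $m=\lceil3\log n/\log\log n\rceil$ and $\delta=a/\sqrt m$ with $a$ small. In both cases $f_1$ is in the model and $\|\bar P-P_0\|_{TV}\le n^{-2}$ for large $n$. By (7.10), $\|P_1^n-P_0^n\|_{TV}\to0$, and (7.11) gives the two bounds.

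**Example 5.** If $f_0$ is constant, then $T$ is independent of $Z$ under $\bar P$, so $\bar P$ is itself a null law. Take $q(y)=\sqrt2\,y$ and $\delta=aK^{-2r}$ with $a$ small, and use (7.9)–(7.11).

**Part 3.** Let $K=\lceil5\log n/\log\log n\rceil$ and
$$\phi_K(z)=(1-z_1^2)^r\,\mathsf T_K(z_1),\qquad f_1=f_0+aK^{-s}\phi_K .$$
Bernstein's inequality [20] states that $|\mathsf T_K^{(l)}(y)|\le C_lK^l(1-y^2)^{-l/2}$. It gives $\|\phi_K\|_{C^l}\le CK^l$ for $l\le r$, and by interpolation $\|\phi_K\|_{C^s}\le CK^s$. So $f_1$ is in the model for small $a$. By Lemma 8.2, $\|\phi_K\|_G\ge c$, while $\int f_\beta\phi_K\,dG$ is exponentially small in $K$, uniformly in $\beta$. Thus $\operatorname{dist}(f_1)\ge cK^{-s}$.

Fix any baseline $H$ and let $\Lambda=\log M$. Under hypothesis $l\in\{0,1\}$, let the relative risk be $f_l$, and let
$$\mathbb P(T^c\ge t\mid Z)=\exp\{-H(t)(\Lambda-f_l(Z))\},\qquad t\le\tau .$$
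Then (A2) holds. Under both hypotheses $X$ is independent of $Z$ and has the same law. Given $Z$ and $X<\tau$, a failure is recorded with probability $f_l(Z)/\Lambda$. Therefore
$$\|P_1-P_0\|_{TV}\le C\Big\|\int\phi_K(z)f_\varepsilon(\cdot-z)\,dG(z)\Big\|_1 .$$
The function $\phi_K$ is orthogonal to all polynomials in $z_1$ of degree less than $K'=K-2r$. Taylor's formula in $z_1$ bounds the last norm by $\|\partial_1^{K'}f_\varepsilon\|_1/K'!$. For a Gaussian density this is at most $C^{K'}/\sqrt{K'!}$, which is less than $n^{-2}$ for large $n$. ∎

### 7.7. Proof of Theorem 5.1

Let $Q$ be defined like $\widehat Q$, with $\mathcal S_{0,j}$ and $\pi$ in place of their estimators. Under (A4), $\mathcal S_{0,j}/\pi=\int Wf_\beta^je^{-Hf}dG$. Since $\psi$ and $\psi'$ vanish at $0$ and $1$, integration by parts gives
$$\int_0^1\psi^{(l)}(x)e^{-xv}dx=v^l\int_0^1\psi(x)e^{-xv}dx,\qquad l=1,2.$$
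It follows that
$$Q(\lambda,\beta)=\int W\,(f-\lambda f_\beta)^2\Big\{\int_0^1\psi(x)e^{-xf}dx\Big\}\,dG .$$
As $\int_0^1\psi=1/30$,
$$\frac{\min W}{30e^M}\,\|f-\lambda f_\beta\|_G^2\le Q(\lambda,\beta)\le C\|f-\lambda f_\beta\|_G^2 .\tag{7.12}$$

The law of $T$ is continuous on $[0,\tau]$, so $\pi(t)=\mathbb EY(t)\exp(\int_0^td\mathbb EN/\mathbb EY)$. The function $\mathbb EY$ is monotone and at least $e^{-M}/M$. The Dvoretzky–Kiefer–Wolfowitz inequality and an integration by parts therefore give $\sup|\widehat\pi-\pi|\le Cn^{-1/2}$ with probability at least $1-\alpha/2$. Together with (7.1), this yields $\sup|\widehat Q-Q|\le C_\alpha n^{-1/2}$ with probability at least $1-\alpha$.

On that event, the left inequality in (7.12) gives $\|f-\tilde\lambda f_{\tilde\beta}\|_G\le\widehat r$. The infimum defining $\operatorname{dist}(f)$ is attained with $\lambda\in[M^{-2},M^2]$. The right inequality in (7.12) thus gives $\widehat r^{\,2}\le C\{\operatorname{dist}(f)^2+n^{-1/2}\}$. ∎

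## 8. Appendix

**Lemma 8.1.** *Assume (R1) and (R2), and let $Z$ have a density at least $c_0>0$ on $\mathcal Z$. Then (7.3) holds for $V_0=\lambda f_\beta(Z)$, with one constant $L$ for all such densities, all $\beta\in\mathbb B$ and all $\lambda\in[M^{-2},M^2]$.*

**Proof.** The gradient $\nabla f_\beta(z)$ is jointly continuous, and it vanishes identically for no $\beta$. By compactness there is $a>0$ with the following property: for each $\beta$, some partial derivative of $f_\beta$ is at least $a$ in modulus on some cube of side $a$ in $\mathcal Z$.

Consider the segments crossing this cube in the direction of that derivative. The function $\lambda f_\beta$ maps each of them monotonically, with bounded derivative, onto an interval $I\subset[0,M^3]$ of length at least $a^2/M^2$. Expanding a polynomial $p$ of degree at most $j$ in the Legendre polynomials of $I$ gives $|p|_1^2\le C^{j+1}\int_Ip^2$. Change variables on each segment and integrate over the other coordinates. ∎

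**Lemma 8.2.** *Let $F$ be a continuous function on $[-1,1]^2$ with values in a Banach space. Suppose that each $F(\cdot,y)$ extends holomorphically, with norm at most $A$, to the interior of the ellipse with foci $\pm1$ and sum of semi-axes $\varrho>1$. Then*
$$\Big\|\int F(z,\mathsf T_K(z))\,d\mu(z)-\iint F(z,y)\,d\mu(z)\,d\mu(y)\Big\|\le\frac{2A\varrho^{-K}}{1-1/\varrho}.$$

**Proof.** Write the Chebyshev expansion $F(z,y)=\sum_la_l(y)\mathsf T_l(z)$. Then $a_0(y)=\int F(z,y)\,d\mu(z)$ and $\|a_l(y)\|\le2A\varrho^{-l}$. The map $\mathsf T_K$ preserves $\mu$, so the term $l=0$ produces the double integral. With $z=\cos u$, the function $a_l(\cos Ku)$ has period $2\pi/K$. It is therefore orthogonal to $\cos lu$ for $0<l<K$. Summing the terms with $l\ge K$ gives the bound. ∎

**Lemma 8.3.** *For every $m\ge3$ there is a smooth function $q$ on $[-1,1]$ such that $|q|\le2\sqrt m$, $\|q\|_{C^r}\le e^{C_rm}$ for every $r$, and $\int q^i\,d\mu=\mathbb E\xi^i$ for $i<m$. Here $\xi$ is standard Gaussian and $C_r$ does not depend on $m$.*

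**Proof.** Let $x_1<\dots<x_m$ and $w_1,\dots,w_m$ be the Gauss quadrature nodes and weights of the law of $\xi$. The nodes satisfy $|x_i|\le2\sqrt m$. Let $h_l$ be the orthonormal Hermite polynomials and $\mathcal K(x,y)=\sum_{l<m}h_l(x)h_l(y)$. Cramér's inequality $|h_l(x)|\le1.09\,e^{x^2/4}$ gives $|\mathcal K|\le B:=2me^{2m}$ on $[x_1,x_m]^2$. We have $w_i=1/\mathcal K(x_i,x_i)\ge1/B$, and the Lagrange polynomials of the nodes are $\ell_i=w_i\mathcal K(x_i,\cdot)$.

Fix a smooth nondecreasing function $\chi$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Let $\nu$ be the average over $i<m$ of the images of the uniform law on $[0,1]$ under $x_i+(x_{i+1}-x_i)\chi$. Put
$$\eta=\frac1{2B},\qquad w_i'=w_i-\eta\int\ell_i\,d\nu\ \ge\ \frac{w_i}2 .$$
The measure $\sum_iw_i'\delta_{x_i}+\eta\nu$ gives each $\ell_i$ the integral $w_i$. It is therefore a probability measure with the Gaussian moments of order less than $m$.

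This measure is the image of the uniform law under a smooth function $q_0$ on $[0,1]$. The function $q_0$ has plateaus of height $x_i$ and length $w_i'$, joined by rescaled copies of $\chi$ of length $\eta/(m-1)$. Its derivatives up to order $r$ are at most $e^{C_rm}$.

Set $q(y)=q_0(\arccos(y)/\pi)$. Under $\mu$, $\arccos(y)/\pi$ is uniform, so $q$ has the required moments. The first and last plateaus have length at least $1/(2B)$, so $1-y^2\ge B^{-2}$ wherever $q$ is not locally constant. The chain rule then gives the bound on the derivatives. ∎
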